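# A sharp lower bound on the size of closed lists in derivative-free multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The front version of multiobjective implicit filtering and the Direct MultiSearch algorithm keep a list of nondominated points, and stop when every stepsize in the list has fallen to a tolerance $h$. Suppose that they poll the coordinate directions, discard no nondominated point, and no longer select a point whose stepsize has reached $h$. Then the final list is *closed*: every feasible stencil point of a list member is dominated or matched by a list member. We determine how large a closed list can be forced to be. For $n$ variables, $m\ge2$ objectives and each small $h$, we construct quadratics with identity Hessian for which every closed list has $\Omega(h^{-\alpha})$ points, where
$$\alpha=\sum_{j=1}^n 2^{\,1-\lceil j/(m-1)\rceil}.$$
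The exponent is optimal. For strongly convex objectives with Lipschitz gradients, the efficient points of a mesh of width $h$ form a closed list, and we prove that their number is $O(h^{-\alpha})$. The constants in both bounds depend on $n$ and $m$.

**Keywords:** Multiobjective optimization, derivative-free optimization, implicit filtering, lower bounds, lattice points

**AMS subject classification:** 90C29, 90C56, 90C60, 11H06

## 1 Introduction

When a decision maker states preferences only after the optimization, the solver must return a set of alternatives. If the objectives are computed by a simulation, each alternative costs at least one simulation run. The number of points that a solver must collect before it may stop is therefore a basic measure of its cost.

We study this number for the problem
$$\min\ F(x)=(f_1(x),\dots,f_m(x))^\top\quad\text{s.t.}\quad x\in\mathcal F=\{x\in\mathbb R^n: l_j\le x_j\le u_j,\ j=1,\dots,n\},\tag{1}$$
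with $m\ge2$ and $l_j<u_j$.

Cocchi, Liuzzi, Papini and Sciandrone [1] combine a coordinate stencil with a linesearch along a finite-difference descent direction. They prove that the limit points of the single-point method are Pareto stationary. They also define a list version, $\mathrm{MOIF}_{\rm front}$, modelled on Direct MultiSearch (DMS) [2], which is tested but not analyzed. It stops when all stepsizes in the list are at most a tolerance $h$. In their experiments the linesearch removes many points from the list. One may thus hope that a better linesearch, or a model-based search step as in [5], would let the method stop with about as many points as the resolution $h$ calls for, namely $O(h^{-(m-1)})$.

The complexity results that we know of do not settle this question. They are upper bounds of order $\epsilon^{-2m}$ for reaching stationarity level $\epsilon$, multiplied by the number of linked sequences [3] or by the size of the list [4], and these factors are left as parameters. Archive sizes are bounded in [8], but for archives that are deliberately thinned. The efficient points of integer linear programs are counted algorithmically in [7].

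We prove two results, both governed by
$$\alpha(n,m)=\sum_{j=1}^n 2^{\,1-\lceil j/(m-1)\rceil}.\tag{2}$$

- *A lower bound.* For each small $h$ there is a problem whose objectives are squared Euclidean distances, up to constants, on which every closed list has $\Omega(h^{-\alpha})$ points. The points may lie anywhere in the box. Hence, under a convention on the selection of points (Assumption 1), the bound applies to $\mathrm{MOIF}_{\rm front}$ with any linesearch.
- *A matching upper bound.* For strongly convex objectives with Lipschitz gradients, a mesh of width $h$ has $O(h^{-\alpha})$ efficient points, and these form a closed list.

For two objectives, $\alpha=2-2^{1-n}$. In general $\alpha$ increases to $2(m-1)$ as $n\to\infty$, so the stopping test can nearly square the required number of points. The two results also give the exact worst-case order of the number of efficient points of a smooth strongly convex integer program. To our knowledge, neither was known.

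Closed lists are a continuous analogue of the Pareto local optimum sets of [6]. The upper bound borrows four classical ideas: the parity argument associated with Doignon's theorem [10], the grouping of nearby lattice points into lower-dimensional sets as in [11], Minty's shift of a monotone map [12], and volume estimates for near-critical values in the spirit of [13].

Section 2 collects definitions, and Section 3 relates closed lists to the algorithms. The lower bound is proved in Section 4 and its optimality in Section 5. Section 6 draws some conclusions. Two estimates needed in Section 5 are proved in the Appendix.

We write $u\leqq v$ if $u_i\le v_i$ for all $i$. A point $x$ *dominates* $y$ if $F(x)\leqq F(y)$ and $F(x)\ne F(y)$. The coordinate vectors are $e_1,\dots,e_n$, the vector of ones is $\mathbf 1$, and $\|\cdot\|$ is the Euclidean norm. Throughout, $k=m-1$.

## 2 Preliminaries on lists and meshes

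The *stencil* at $x$ with stepsize $\eta$ is $S(x,\eta)=\{x\pm\eta e_j: j=1,\dots,n\}$. We fix a contraction factor $\delta\in(0,1)$ and a number $\kappa\ge0$. The value $\kappa=0$ corresponds to [1], while $\kappa>0$ allows for a quadratic forcing function.

**Definition 1 (Closed list).** A nonempty finite set $\mathcal L\subset\mathcal F$ is *$h$-closed* if each $z\in\mathcal L$ has a stepsize $h_z\in[h,h/\delta]$ such that, for every $y\in S(z,h_z)\cap\mathcal F$, some $z'\in\mathcal L$ satisfies
$$F(z')\leqq F(y)+\kappa h_z^2\mathbf 1 .$$

**Definition 2 (Efficient mesh points).** Given $x_0\in\mathcal F$, we denote by $E_h$ the set of points of $(x_0+h\mathbb Z^n)\cap\mathcal F$ that no point of this mesh dominates.

Every mesh point belongs to $E_h$ or is dominated by a point of $E_h$. Hence $E_h$ is $h$-closed, with $h_z=h$.

For integers $j>-k$ we put $\omega_j=2^{1-\lceil j/k\rceil}$. This sequence is nonincreasing, equals $2$ for $j\le0$, and satisfies $\omega_{j-k}=2\omega_j$ for $j\ge1$. Induction on $n$ gives
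$$\alpha(n,m)=\sum_{j=1}^n\omega_j=2k-\sum_{i=1}^k\omega_{n+1-i}.\tag{3}$$

We also need Blichfeldt's inequality [9]. If a convex body $C$ in an $r$-dimensional space contains $r+1$ affinely independent points of a lattice $\Lambda$ of rank $r$, then $|C\cap\Lambda|\le r!\operatorname{vol}(C)/\det\Lambda+r$. Such a body has volume at least $\det\Lambda/r!$, so
$$|C\cap\Lambda|\le (r+1)!\operatorname{vol}(C)/\det\Lambda .\tag{4}$$

## 3 The stopping test of the implicit filtering algorithm

An iteration of $\mathrm{MOIF}_{\rm front}$ [1, Algorithm 7] selects a pair $(x,\eta)$ from the list and evaluates $F$ on $S(x,\eta)\cap\mathcal F$. Then one of three things happens.

1. Some stencil points are new and nondominated. They enter the list with stepsize $\eta$.
2. No stencil point enters, but the linesearch succeeds. Its point enters with a stepsize at least $\eta$.
3. Neither occurs, and $(x,\eta)$ is replaced by $(x,\delta\eta)$.

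Only dominated points are deleted. Apart from a budget on evaluations, the run ends when the *stepsize test* holds, that is, when all stepsizes are at most $h$ [1, (23)]. We make explicit how points that have reached the tolerance are treated.

**Assumption 1.** The initial stepsizes exceed $h$, and a pair with stepsize at most $h$ is not selected again.

**Proposition 1.** *Under Assumption 1, a list of $\mathrm{MOIF}_{\rm front}$ that passes the stepsize test is $h$-closed with $\kappa=0$.*

**Proof.** Every pair is created with a stepsize larger than $h$. So each point $z$ of the final list went through case 3 with some stepsize $h_z\in(h,h/\delta]$. At that iteration, every feasible point of $S(z,h_z)$ was in the list or was dominated by a list point. A point is deleted only in favour of one that dominates it, so this remains true in all later lists. ∎

**Remark 1.** The proof uses nothing about how additional trial points are generated. Under Assumption 1 it therefore covers DMS with any search step, provided that the poll set contains $\pm e_1,\dots,\pm e_n$, the contraction factors are at least $\delta$, and no nondominated list point is discarded. If stencil points are accepted with the forcing function $\kappa\eta^2$, as in [3], the final list is $h$-closed with that $\kappa$.

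## 4 A lower bound for closed lists

Let $0<h\le\delta/(2\kappa+3)$. We assign to the variable $x_j$ a *level* $\ell(j)=\lceil j/k\rceil$ and a *block* $b(j)=j-(\ell(j)-1)k\in\{1,\dots,k\}$. Put
$$a_\ell=\tfrac12h^{\,1-2^{1-\ell}},\qquad s_b(x)=\sum_{j:\,b(j)=b}a_{\ell(j)}x_j,\qquad s=(s_1,\dots,s_k)^\top .$$
Then $a_1=\frac12$, the sequence $a_\ell$ is decreasing, and $a_{\ell+1}^2=ha_\ell/2$. Our problem is
$$\mathcal F=[-1,1]^n,\qquad f_b(x)=\tfrac12\|x\|^2-s_b(x)\quad(b\le k),\qquad f_m(x)=\tfrac12\|x\|^2+\sum_{b=1}^ks_b(x).\tag{5}$$

The variables of a block behave like digits. A variable of level $\ell$ can take about $a_\ell/h$ steps, each changing $s$ by about $ha_\ell$, and the finer levels fill the interval between two such steps. A closed list need not lie on a mesh, so we detect these digits through scalarizations.

Call $\psi$ *admissible* if
$$\psi(x)=\tfrac12\|x\|^2+\sum_{b=1}^k\varphi_b(s_b(x)),$$
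where each $\varphi_b$ is continuously differentiable and $|\varphi_b'|\le1/(2m)$.

**Lemma 1.** *Let $\mathcal L$ be $h$-closed for Problem (5), and let $\psi$ be admissible.*

*(i) If $z\in\mathcal L$ and $y\in S(z,h_z)\cap\mathcal F$, then $\min_{\mathcal L}\psi\le\psi(y)+\kappa h_z^2$.*

*(ii) If $z$ minimizes $\psi$ over $\mathcal L$, then $S(z,h_z)\subset\mathcal F$.*

**Proof.** For $t\in\mathbb R^m$, let $\bar t$ be the mean of its components and put $\Phi(t)=\bar t+\sum_b\varphi_b(\bar t-t_b)$. Then $\psi=\Phi\circ F$ and $\Phi(t+\rho\mathbf 1)=\Phi(t)+\rho$. Moreover,
$$\frac{\partial\Phi}{\partial t_i}\ge\frac1m-\frac{m-1}{2m^2}-\frac1{2m}>0 .$$
Thus, for any real $\rho$, the inequality $F(x')\leqq F(x)+\rho\mathbf 1$ implies $\psi(x')\le\psi(x)+\rho$. This proves (i).

For (ii), write $\eta=h_z$ and suppose that $z_j\ge0$, the other case being symmetric. The point $y=z-\eta e_j$ is feasible, and
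$$F(y)\leqq F(z)-\eta\big(z_j-\tfrac12-\tfrac\eta2\big)\mathbf 1 .$$
By (i), it follows that $z_j\le\frac12+(\kappa+\frac12)\eta$. Since $\eta\le1/(2\kappa+3)$, we get $z_j+\eta\le1$. ∎

Set $\varepsilon=1/(6mn)$, $\nu=n+1+2\kappa$ and $p=\lceil n/k\rceil$. A *node of depth* $\ell\le p$ is a pair $(\psi,z)$ such that

- $\psi$ has the form above, with $|\varphi_b'|\le3\varepsilon\ell$ and with $\varphi_b'$ Lipschitz of constant $\ell/a_\ell^2$;
- $z$ minimizes $\psi$ over $\mathcal L$.

At depth $0$ we take $\varphi_b=0$. Since $p\le n$, all these functions are admissible. Let $k_\ell$ be the number of variables of level $\ell$; they belong to the blocks $1,\dots,k_\ell$.

**Lemma 2.** *Let $\mathcal L$ be $h$-closed for Problem (5), let $1\le\ell\le p$, and let $(\psi,z)$ be a node of depth $\ell-1$. There is a family of at least*
$$\Big(\frac{\delta}{24mn\nu}\,h^{-2^{1-\ell}}\Big)^{k_\ell}$$
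*nodes $(\psi_\sigma,z_\sigma)$ of depth $\ell$ such that*
$$\|s(z_\sigma)-s(z)\|_1\le\frac{a_\ell^2}{3n},\qquad \|s(z_\sigma)-s(z_{\sigma'})\|_1\ge a_{\ell+1}^2\quad(\sigma\ne\sigma').\tag{6}$$

**Proof.** Write $a=a_\ell$ and consider the Huber function
$$q(u)=\max_{|t|\le2\varepsilon}\big(tu-a^2t^2/2\big).$$
It satisfies $q(0)=0$, $|q'|\le2\varepsilon$ and $q(u)\ge2\varepsilon|u|-2\varepsilon^2a^2$, and $q'$ is Lipschitz of constant $1/a^2$.

Let $\Delta=2\nu h/(\delta a)$. Let $\sigma\in\mathbb R^k$ range over the vectors whose first $k_\ell$ components lie in $\Delta\mathbb Z\cap[0,\varepsilon]$ and whose other components vanish. There are at least $(\varepsilon/\Delta)^{k_\ell}$ such vectors, which is the stated number. With $u(x)=s(x)-s(z)$, define
$$\psi_\sigma(x)=\psi(x)+\sum_{b=1}^k\big[q(u_b(x))-\sigma_bu_b(x)\big],$$
and let $z_\sigma$ minimize $\psi_\sigma$ over $\mathcal L$. These pairs are nodes of depth $\ell$.

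We have $\psi_\sigma(z_\sigma)\le\psi_\sigma(z)=\psi(z)\le\psi(z_\sigma)$. Therefore
$$0\ge\sum_b\big[q(u_b(z_\sigma))-\sigma_bu_b(z_\sigma)\big]\ge\varepsilon\|u(z_\sigma)\|_1-2k\varepsilon^2a^2,$$
which gives the first inequality in (6).

Now let $\sigma\ne\sigma'$ and $d=\sigma'-\sigma$. Choose $b$ with $|d_b|=\|d\|_\infty\ge\Delta$, and let $j$ be the variable of level $\ell$ in block $b$. Put
$$\eta=h_{z_\sigma},\qquad y^\pm=z_\sigma\pm\eta\operatorname{sign}(d_b)\,e_j .$$
Both points are feasible by Lemma 1(ii). Along $e_j$, the derivative of $\psi_\sigma$ is Lipschitz of constant $1+\ell\le n+1$, so
$$\psi_\sigma(y^+)+\psi_\sigma(y^-)-2\psi_\sigma(z_\sigma)\le(n+1)\eta^2 .$$
Lemma 1(i) gives $\psi_\sigma(y^-)\ge\psi_\sigma(z_\sigma)-\kappa\eta^2$. Since $\psi_\sigma(z_\sigma)\le\psi_\sigma(z_{\sigma'})$, we obtain
$$\psi_\sigma(y^+)\le\psi_\sigma(z_{\sigma'})+(n+1+\kappa)\eta^2 .$$
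Applying Lemma 1(i) to $\psi_{\sigma'}$, at the same stencil point, gives
$$\psi_{\sigma'}(z_{\sigma'})\le\psi_{\sigma'}(y^+)+\kappa\eta^2 .$$
We add the last two inequalities and use $\psi_\sigma-\psi_{\sigma'}=d^\top u$. The result is $d^\top(s(z_{\sigma'})-s(y^+))\ge-\nu\eta^2$, that is,
$$d^\top\big(s(z_{\sigma'})-s(z_\sigma)\big)\ge\|d\|_\infty\,\eta a-\nu\eta^2 .$$
Since $h\le\eta\le h/\delta$, Hölder's inequality yields
$$\|s(z_{\sigma'})-s(z_\sigma)\|_1\ge\eta a-\frac{\nu\eta^2}{\Delta}\ge\frac{\eta a}2\ge a_{\ell+1}^2 .\qquad∎$$

We can now prove the lower bound.

**Theorem 1.** *Let $n\ge1$, $m\ge2$ and $0<h\le\delta/(2\kappa+3)$. On every $h$-closed list for Problem (5), the map $F$ takes at least*
$$\Big(\frac{\delta}{24mn(n+1+2\kappa)}\Big)^n h^{-\alpha(n,m)}$$
*distinct values.*

**Proof.** Start from a node of depth $0$ and apply Lemma 2 repeatedly, down to depth $p$. Since $\sum_\ell k_\ell=n$ and $\sum_\ell k_\ell2^{1-\ell}=\alpha(n,m)$, the resulting tree has at least the stated number of leaves.

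Consider two leaves whose ancestors first differ at depth $\ell$. By (6), the values of $s$ at these ancestors are at least $a_{\ell+1}^2$ apart in the $1$-norm. The value at each leaf is within
$$\sum_{i=\ell+1}^p\frac{a_i^2}{3n}\le\frac{a_{\ell+1}^2}{3}$$
of the value at its ancestor. Hence the two leaves have different values of $s$. As $F(x)$ determines $s(x)$, they have different values of $F$. ∎

**Corollary 1.** *Fix $n$, $m$ and $\delta$, and let $h\le\delta/3$. Under Assumption 1, $\mathrm{MOIF}_{\rm front}$ needs $\Omega(h^{-\alpha(n,m)})$ function evaluations to pass the stepsize test on Problem (5) with $\kappa=0$. This holds for every initial list, order of selection and linesearch. For fixed $\kappa$ and $h\le\delta/(2\kappa+3)$, the same is true of the DMS variants in Remark 1.*

**Remark 2.** The Pareto set of Problem (5) is the convex hull of the minimizers of the $m$ objectives. It is therefore within distance $h$ of a set of $O(h^{-\min\{n,m-1\}})$ points. The exponent $\alpha(n,m)$ is strictly larger whenever $n\ge m$.

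**Remark 3.** For a list contained in $h\mathbb Z^n$, the additional points need not improve the order of accuracy. Let $m=2$, and consider the Pareto point $x^*=h(a_1,\dots,a_n)^\top$. Suppose that some $z\in h\mathbb Z^n$ satisfies $F(z)\leqq F(x^*)+\frac{h}{32n}\mathbf 1$. Since
$$f_{1,2}(z)-f_{1,2}(x^*)=\tfrac12\|z-x^*\|^2+(h\mp1)\big(s(z)-s(x^*)\big),$$
we get $\|z-x^*\|^2\le h/(16n)$ and $|s(z)-s(x^*)|\le h/16$. But $|z_1-x_1^*|\ge h/2$, so
$$|s(z)-s(x^*)|\ge h/4-a_2\sqrt n\,\|z-x^*\|\ge h/8,$$
a contradiction.

## 5 Optimality of the exponent

We now bound $|E_h|$, working first in mesh units. In this section and in the Appendix, $K\subset\mathbb R^n$ is compact and convex. The components of $G=(g_1,\dots,g_m)^\top$ are $1$-strongly convex on $K$ and have $L$-Lipschitz gradients. The symbol $\lesssim$ hides factors depending only on $n$, $m$ and $L$.

Let $P$ consist of those efficient points of $G$ on $K\cap\mathbb Z^n$ that lie in one fixed residue class modulo $2n$. Define
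$$V=(g_1-g_m,\dots,g_k-g_m)^\top,$$
and let $V'$ be its Jacobian. For a half-open dyadic cube $Q\subset\mathbb R^k$, put $P_Q=\{x\in P:V(x)\in Q\}$.

**Lemma 3.** *For $x,y\in P$ we have*
$$\|x-y\|^2+\|G(x)-G(y)\|\lesssim\|V(x)-V(y)\| .$$
*In particular, if $x,y\in P_Q$ and $Q$ has side $T$, then*
$$\|y-x\|\lesssim\sqrt T,\qquad\|G(y)-G(x)\|\lesssim T,\qquad\|V'(x)(y-x)\|\lesssim T.\tag{7}$$

**Proof.** The midpoint $w$ of $x$ and $y$ lies in $K\cap\mathbb Z^n$. As $x$ is efficient, some index $i$ satisfies
$$g_i(x)\le g_i(w)\le\tfrac12\big(g_i(x)+g_i(y)\big)-\tfrac18\|x-y\|^2 .$$
Thus $G(y)-G(x)$ has a component at least $\frac14\|x-y\|^2$. By symmetry, it also has a component at most $-\frac14\|x-y\|^2$. Any two of its components differ by at most $2\|V(y)-V(x)\|_\infty$, and the first claim follows. The last estimate in (7) follows from Taylor's formula. ∎

Let $A$ be an affine subspace of dimension $r$ spanned by integer points, with direction space $\vec A$. Let $D(A)$ be the determinant of the lattice $\mathbb Z^n\cap\vec A$, with $D(A)=1$ if $r=0$. Its square is a positive integer, so $D(A)\ge1$.

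For $x\in K$, let $J_A(x)$ be the composition of $V'(x)$ with the orthogonal projection onto $\vec A$. For $T>0$, let
$$\Gamma_1(A,x,T)\ge\dots\ge\Gamma_k(A,x,T)\ge\sqrt T$$
be the square roots of the eigenvalues of $J_A(x)J_A(x)^\top+TI$. Finally, set
$$W(A,x,T)=D(A)^{\omega_r}\prod_{i=1}^k\Gamma_i(A,x,T)^{\omega_{r+1-i}}.\tag{8}$$
The next lemma says that $1/W$ bounds the density of $V(P)$.

**Lemma 4.** *Let $Q_0$ be a dyadic cube of side $T$, let $x\in P_{Q_0}$, and let $A=\operatorname{aff}P_{Q_0}$. Then*
$$|P_{Q_0}|\lesssim\frac{T^k}{W(A,x,T)} .$$

**Proof.** We use induction on $r=\dim A$. If $r=0$, both sides equal $1$.

Let $1\le r\le k$. Then $\Gamma_i=\sqrt T$ for $i>r$, and the right-hand side equals $D(A)^{-1}\prod_{i\le r}(T/\Gamma_i)$. By (7), the set $P_{Q_0}-x$ lies in an ellipsoid
$$\{v\in\vec A:\ \|J_A(x)v\|^2+T\|v\|^2\le CT^2\},\qquad C\lesssim1,$$
whose semiaxes are $\sqrt C\,T/\Gamma_i$, $i\le r$. The claim follows from (4).

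Let $r>k$. Call a dyadic cube $Q\subseteq Q_0$ *full* if $\operatorname{aff}P_Q=A$. Since $V$ is injective on the finite set $P$, small cubes are not full. Let $\mathcal Q$ be the family of maximal non-full dyadic cubes $Q\subset Q_0$ with $P_Q\neq\emptyset$. These cubes are disjoint, the sets $P_Q$ partition $P_{Q_0}$, and each cube has a full parent.

For $Q\in\mathcal Q$, let $t_Q$ be its side and choose $x_Q\in P_Q$. We apply the induction hypothesis to $Q$, and then Proposition 2 of the Appendix to its parent. Doubling the last argument of $W$ changes $W$ by a bounded factor, so
$$|P_Q|\lesssim\frac{t_Q^k}{W(\operatorname{aff}P_Q,x_Q,t_Q)}\lesssim\frac{t_Q^k}{W(A,x_Q,t_Q)}.\tag{9}$$

Put $v_i(Q)=\min\{\Gamma_i(A,x_Q,t_Q),\sqrt T\}$. The Jacobian $V'$ is Lipschitz and $\|x-x_Q\|\lesssim\sqrt T$. Hence the singular values of $J_A(x)$ and $J_A(x_Q)$ differ by $O(\sqrt T)$, and
$$\Gamma_i(A,x,T)\lesssim\max\{\Gamma_i(A,x_Q,t_Q),\sqrt T\}=\Gamma_i(A,x_Q,t_Q)\,\frac{\sqrt T}{v_i(Q)} .$$
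Because $r>k$, all exponents in (8) are at most $1$. Combining this with (9), we find
$$|P_{Q_0}|\lesssim\frac1{W(A,x,T)}\sum_{Q\in\mathcal Q}t_Q^k\prod_{i=1}^k\frac{\sqrt T}{v_i(Q)} .$$
By Proposition 3 of the Appendix, the sum is $O(T^k)$. ∎

This gives the second main result.

**Theorem 2.** *Suppose that $f_1,\dots,f_m$ are $\mu$-strongly convex on $\mathcal F$ with $L_0$-Lipschitz gradients, and that $\max_{\mathcal F}f_i-\min_{\mathcal F}f_i\le R$ for all $i$. Then, for every $h>0$ and $x_0\in\mathcal F$,*
$$|E_h|\le C\Big(1+\frac R{\mu h^2}\Big)^{\alpha(n,m)/2},$$
*where $C$ depends only on $n$, $m$ and $L_0/\mu$.*

**Proof.** Take
$$K=(\mathcal F-x_0)/h,\qquad G(\xi)=F(x_0+h\xi)/(\mu h^2),\qquad L=L_0/\mu .$$
It suffices to bound $|P|$ for each of the $(2n)^n$ residue classes. The set $V(P)$ is covered by at most $2^k$ dyadic cubes of a common side $T$, with $1\le T\lesssim1+R/(\mu h^2)$.

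For each of these cubes we have $D(A)\ge1$, $\Gamma_i\ge\sqrt T\ge1$ and $\omega_{r+1-i}\ge\omega_{n+1-i}$. So (3) gives $W\ge T^{k-\alpha/2}$. By Lemma 4, each cube accounts for $O(T^{\alpha/2})$ points. ∎

Problem (5) has $\mu=L_0=1$ and $R\le2n$, and $E_h$ is always $h$-closed. Theorems 1 and 2 therefore match.

**Corollary 2.** *Fix $n$, $m$, $\delta$ and $\kappa$, together with $L_0\ge1$ and $R\ge2n$. Consider the problems on $[-1,1]^n$ that satisfy the hypotheses of Theorem 2 with $\mu=1$. As $h\to0$, the worst case over this class of each of the following quantities is $\Theta(h^{-\alpha(n,m)})$:*

*(i) the smallest size of an $h$-closed list;*

*(ii) the number of efficient points of a mesh of width $h$.*

**Remark 4.** Strong convexity cannot be replaced by convexity in Theorem 2. If $f_2=-f_1$ is linear and $m=2$, then all mesh points are efficient, and their number has order $h^{-n}$.

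## 6 Concluding remarks

For smooth strongly convex problems, we have found the exact worst-case order of the number of points that a list needs in order to fail the coordinate stencil at all of its members. Under Assumption 1, no improvement of the linesearch in $\mathrm{MOIF}_{\rm front}$ can bring its cost below $h^{-\alpha(n,m)}$. To stop with $O(h^{-(m-1)})$ points when $n\ge m$, a method has to change its stencil, its rule for accepting or deleting points, or its stopping test.

The results have three limits. First, Problem (5) depends on $h$, as is usual for worst-case examples. Second, the constant in Theorem 1 decays quickly with $n$, so the statement is asymptotic. Third, Theorem 2 shows that a closed list of size $O(h^{-\alpha})$ exists, but it does not bound the list returned by a particular run, nor the evaluations spent on points that are later deleted. Whether some order of selection makes $\mathrm{MOIF}_{\rm front}$ stop after $O(h^{-\alpha})$ evaluations remains open.

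## 7 Appendix: technical results

We keep the setting and notation of Section 5.

**Proposition 2.** *Let $Q$ be a dyadic cube of side $T$, let $x\in P_Q$, and let $A=\operatorname{aff}P_Q$. If $H\ni x$ is the affine hull of a subset of $P_Q$, then*
$$W(A,x,T)\lesssim W(H,x,T).$$

**Proof.** We can pass from $H$ to $A$ by adding at most $n$ points of $P_Q$, one at a time. So it suffices to prove the inequality with $A$ replaced by $\operatorname{aff}(H\cup\{y\})$, where $y\in P_Q\setminus H$. We denote this subspace again by $A$, put $r=\dim A$, and omit the arguments $x$ and $T$.

Write $y-x=d\xi+w$, where $w\in\vec H$, $\xi$ is a unit vector orthogonal to $\vec H$, and $d>0$. The components along $\xi$ of the vectors of $\mathbb Z^n\cap\vec A$ are the integer multiples of $D(A)/D(H)$. Together with (7), this gives
$$D(A)/D(H)\le d\lesssim\sqrt T,\qquad\|w\|\lesssim\sqrt T .$$

Let $B=J_HJ_H^\top+TI$ and $g=V'(x)\xi$. Then $J_AJ_A^\top+TI=B+gg^\top$. Eigenvalue interlacing gives
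$$\Gamma_{i+1}(A)\le\Gamma_i(H),\qquad i<k.\tag{10}$$

By (7), $\|dg+J_Hw\|\lesssim T$. Since $\|B^{-1/2}J_H\|\le1$ and $\|B^{-1/2}\|\le T^{-1/2}$, it follows that $d\,\|B^{-1/2}g\|\lesssim\sqrt T$. Therefore
$$d^2\det(B+gg^\top)=\big(d^2+d^2\|B^{-1/2}g\|^2\big)\det B\lesssim T\det B,$$
and so
$$D(A)\prod_i\Gamma_i(A)\lesssim\sqrt T\,D(H)\prod_i\Gamma_i(H).\tag{11}$$

Using (10), (11) and $\omega_{r+1-i}\ge\omega_r$, we obtain
$$\begin{aligned}W(A)&=\Big(D(A)\prod_{i=1}^k\Gamma_i(A)\Big)^{\omega_r}\prod_{i=2}^k\Gamma_i(A)^{\omega_{r+1-i}-\omega_r}\\&\lesssim D(H)^{\omega_r}\big(\sqrt T\,\Gamma_k(H)\big)^{\omega_r}\prod_{i=1}^{k-1}\Gamma_i(H)^{\omega_{r-i}} .\end{aligned}$$
The last expression is at most $W(H)$, because $D(H)\ge1$, $\omega_r\le\omega_{r-1}$, $\sqrt T\le\Gamma_k(H)$ and $2\omega_r=\omega_{r-k}$. ∎

**Proposition 3.** *With $Q_0$, $T$, $x$, $A$, $\mathcal Q$, $x_Q$, $t_Q$ and $v_i(Q)$ as in the proof of Lemma 4,*
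$$\sum_{Q\in\mathcal Q}t_Q^k\prod_{i=1}^k\frac{\sqrt T}{v_i(Q)}\lesssim T^k .$$

**Proof.** *Step 1: multipliers.* Fix $Q\in\mathcal Q$. Its parent $Q^+$ is full, so $P_{Q^+}$ contains an affine basis $z_0,\dots,z_r$ of $A$. The vectors $b_j=(z_j-z_0)/(2n)$ are integral and form a basis of $\vec A$.

Let $y\in K\cap A$. We round up the coordinates of $(y-z_0)/2$ in this basis and add $z_0$. This gives an integer point
$$w=\tfrac12(y+z_0)+\sum_{j=1}^r\theta_jb_j,\qquad\theta_j\in[0,1).$$
Thus $w=\frac12(y+z)$, where
$$z=z_0+\sum_j\frac{\theta_j}n(z_j-z_0)\in\operatorname{conv}\{z_0,\dots,z_r\}.$$
In particular, $w\in K$. By convexity and (7), for some $C_1\lesssim1$,
$$G(w)\leqq\tfrac12\big(G(y)+G(x_Q)+C_1t_Q\mathbf 1\big).$$
Since $x_Q$ is efficient, it follows that $\max_i\,(g_i(y)-g_i(x_Q))\ge-C_1t_Q$.

This holds for all $y\in K\cap A$. By the minimax theorem, there is $\lambda_Q$ in the unit simplex of $\mathbb R^m$ such that $\lambda_Q^\top(G(y)-G(x_Q))\ge-C_1t_Q$ on $K\cap A$. Applying this at the midpoint of $y$ and $x_Q$, and using strong convexity, we get
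$$\lambda_Q^\top\big(G(y)-G(x_Q)\big)\ge\tfrac14\|y-x_Q\|^2-2C_1t_Q,\qquad y\in K\cap A.\tag{12}$$

*Step 2: monotonicity.* Let $\hat\lambda_Q$ consist of the first $k$ components of $\lambda_Q$, so that $\lambda_Q^\top G=g_m+\hat\lambda_Q^\top V$. Put
$$\zeta_Q=\hat\lambda_Q-\big(V(x_Q)-V(x)\big)/T .$$
Then $\|\zeta_Q\|\lesssim1$. For $Q,Q'\in\mathcal Q$, write
$$\Delta V=V(x_{Q'})-V(x_Q),\qquad\rho=\|x_{Q'}-x_Q\|+\|\Delta V\|/\sqrt T .$$
Adding (12) for $Q$ at $y=x_{Q'}$ and for $Q'$ at $y=x_Q$ gives
$$(\zeta_Q-\zeta_{Q'})^\top\Delta V\ge\tfrac14\rho^2-2C_1(t_Q+t_{Q'}).\tag{13}$$

*Step 3: cubes of one type.* Round each $v_i(Q)$ up to the nearest number $u_i$ in $\{\sqrt T,\sqrt T/2,\sqrt T/4,\dots\}$. Call $(u_1,\dots,u_k)$ the *type* of $Q$. We claim that, for each type,
$$\sum_{Q\text{ of this type}}t_Q^k\lesssim\prod_iu_i^2.\tag{14}$$

Fix a type and let $u=u_k$. Then $u\le u_i$ for all $i$, and $t_Q\le u^2$ for all cubes of this type. Let $p_1^Q,\dots,p_k^Q$ be orthonormal eigenvectors of $J_A(x_Q)J_A(x_Q)^\top$, in order of decreasing eigenvalue. For two cubes $Q,Q'$ of this type,
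$$|(p_i^Q)^\top\Delta V|\lesssim u_i\rho+\rho^2.\tag{15}$$
Indeed, if $\Gamma_i(A,x_Q,t_Q)\le\sqrt T$, then $\|J_A(x_Q)^\top p_i^Q\|\le u_i$ and Taylor's formula applies. Otherwise $u_i=\sqrt T$, and $\|\Delta V\|\le u_i\rho$. By symmetry, (15) also holds with $p_i^{Q'}$.

For a constant $c\in(0,1]$, consider the boxes
$$Z_Q=\{\zeta\in\mathbb R^k:\ |(p_i^Q)^\top(\zeta-\zeta_Q)|\le c\,u/u_i\ \text{ for all }i\}.$$
They all lie in a ball of radius $O(1)$, and each has volume $(2c)^k\prod_i(u/u_i)$.

If $\zeta\in Z_Q\cap Z_{Q'}$, then (15) gives
$$|(\zeta_Q-\zeta)^\top\Delta V|+|(\zeta_{Q'}-\zeta)^\top\Delta V|\lesssim c\,(u\rho+\rho^2).$$
Together with (13), this yields $\rho^2\lesssim c(u\rho+\rho^2)+u^2$. We fix $c$ small enough, in terms of $n$, $m$ and $L$, to conclude that $\rho\lesssim u$. Then (15) becomes $|(p_i^Q)^\top\Delta V|\lesssim u_iu$.

Consequently, for a given $\zeta$, all cubes $Q'$ of this type with $\zeta\in Z_{Q'}$ lie in one box with sides $O(u_iu)$. Here we use $t_{Q'}\le u^2\le u_iu$. The cubes are disjoint, so
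$$\sum_{Q':\ \zeta\in Z_{Q'}}t_{Q'}^k\lesssim\prod_i(u_iu).$$
Integrating over $\zeta$ gives
$$\Big(\sum_Qt_Q^k\Big)\prod_i\frac u{u_i}\lesssim\prod_i(u_iu),$$
which is (14).

*Step 4: summation.* Since $v_i(Q)>u_i/2$, inequality (14) shows that one type contributes $O\big(\prod_iu_i\sqrt T\big)$ to the sum in the statement. Summing the resulting $k$ geometric series gives $O(T^k)$. ∎

## References

[1] G. Cocchi, G. Liuzzi, A. Papini, M. Sciandrone. An implicit filtering algorithm for derivative-free multiobjective optimization with box constraints. *Comput. Optim. Appl.* 69 (2018).

[2] A. L. Custódio, J. F. A. Madeira, A. I. F. Vaz, L. N. Vicente. Direct multisearch for multiobjective optimization. *SIAM J. Optim.* 21 (2011).

[3] A. L. Custódio, Y. Diouane, R. Garmanjani, E. Riccietti. Worst-case complexity bounds of directional direct-search methods for multiobjective optimization. arXiv:1909.08099.

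[4] G. Liuzzi, S. Lucidi. Worst-case complexity analysis of derivative-free methods for multi-objective optimization. arXiv:2505.17594.

[5] A. L. Custódio, M. Pozzi, E. J. Silva. Exploring polynomial models in the search step of Direct Multisearch. arXiv:2607.04902.

[6] L. Paquete, T. Schiavinotto, T. Stützle. On local optima in multiobjective combinatorial optimization problems. *Ann. Oper. Res.* 156 (2007).

[7] J. A. De Loera, R. Hemmecke, M. Köppe. Pareto optima of multicriteria integer linear programs. arXiv:0707.1362.

[8] O. Schütze, C. A. Coello Coello, E. Tantar, E.-G. Talbi. Computing a finite size representation of the set of approximate solutions of an MOP. arXiv:0804.0581.

[9] H. F. Blichfeldt. Notes on geometry of numbers. *Bull. Amer. Math. Soc.* 27 (1921).

[10] J.-P. Doignon. Convexity in cristallographical lattices. *J. Geom.* 3 (1973).

[11] E. Bombieri, J. Pila. The number of integral points on arcs and ovals. *Duke Math. J.* 59 (1989).

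[12] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29 (1962).

[13] Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.* 264 (1983).
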